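# Online Updating of Estimating Equations with Arbitrary Blocks, Rare Covariates and Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct online-updating estimators that reproduce the solution of a full-data estimating equation from a fixed number of stored summaries. Schifano et al. (2016) proved such a result for their CUEE estimator when there are $K=O(n^\gamma)$ well-conditioned blocks of size $n$, with $\gamma<1/3$. We show that the sharp condition for that estimator is $K=o(n)$. We then modify it so that it needs no condition on the blocks, no bound on the parameter and no consistent starting value. Let $\lambda_N$ and $\Lambda_N$ be the smallest and largest eigenvalues of the Gram matrix. For bounded fixed designs, the online and full-data estimates differ by $O_p(\lambda_N^{-1/2})$ standard errors whenever $\lambda_N\to\infty$, however slowly. For bounded adaptive designs, the same rate holds almost surely if also $\lambda_N\ge(\log\Lambda_N)^b$, where $b>1$ is arbitrary and the storage depends on $b$. Among procedures with finitely many continuous summaries, the rate cannot be improved, and no fixed amount of storage serves every $b>1$.

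## 1 Introduction

When data arrive in a stream and cannot be kept, a regression fit must be updated from summaries. In the linear model this can be done exactly. For nonlinear estimating equations (EE) some information is lost, and one would like to know when the loss is negligible relative to the standard errors.

Lin and Xi (2011) studied this question for a divide-and-conquer estimator. Schifano, Wu, Wang, Yan and Chen (2016) introduced the cumulatively updated estimating equation (CUEE) estimator. Their main theorem places it within $o_p(N^{-1/2})$ of the full-data estimator, provided each of the $K$ blocks of size $n$ is well conditioned and $K=O(n^\gamma)$ for a suitable $\gamma<1/3$.

Later methods remove the restriction on $K$. They include the renewable estimator of Luo and Song (2020), for which a distance $O_p(1/N)$ from the maximum likelihood estimator is reported, the stochastic Newton algorithm of Bercu et al. (2020), and the warm-started procedure of Lee et al. (2026). These analyses require information to grow linearly in every direction, which can fail when a covariate is rare or is chosen in the light of earlier responses.

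The closest result we know without linear growth is that of Zhang and Guo (2024), for censored Gaussian regression with bounded adaptive regressors. They prove efficient asymptotic normality when the parameter lies in a known compact set, the information matrix is asymptotically nonrandom, and $(\log N)^2=o(\lambda_N)$. For binary responses, a recent preprint (arXiv:2612.22214) gives an efficient projection-free recursion, again with asymptotically nonrandom information. Full-data estimators need less. In generalized linear models they are consistent under $\lambda_N\to\infty$ for fixed designs, and under $\log\Lambda_N=o(\lambda_N)$ for adaptive ones (Lai and Wei, 1982; Chen et al., 1999).

In this work we close that gap for fixed designs, and up to an arbitrarily small power for adaptive designs. The results cover general smooth monotone estimating functions with two moments. We also prove that the small power cannot be removed with fixed storage. The main device is an intermediary estimator whose prediction errors have summable cubes on every bounded design, whether or not that design identifies the parameter.

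Section 2 reviews the CUEE estimator and finds the number of blocks it tolerates. Section 3 presents the new estimators, Wald tests and the main theorem. Section 4 gives the lower bounds, and Section 5 is a short discussion. All proofs are in the Supplementary Material.

## 2 Block Updating for Estimating Equations

### 2.1 Notation and Preliminaries

Let $M_N(\beta)=\sum_{i\le N}\psi(z_i,\beta)$ for $\beta\in\mathbb R^p$, with $p$ fixed. The full-data estimator $\hat\beta_N$ solves $M_N(\beta)=0$, and $\beta_0$ is the true value. Dots denote derivatives. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_A=(u'Au)^{1/2}$.

Suppose for now that $N=nK$. Block $k$ has estimating function $M_{n,k}$, root $\hat\beta_{n,k}$ and $A_{n,k}=-\dot M_{n,k}(\hat\beta_{n,k})$. Schifano et al. define intermediary estimators by

$$\check\beta_{n,k}=\Big(\sum_{l<k}\tilde A_{n,l}+A_{n,k}\Big)^{-1}\Big(\sum_{l<k}\tilde A_{n,l}\check\beta_{n,l}+A_{n,k}\hat\beta_{n,k}\Big),\qquad \tilde A_{n,k}=-\dot M_{n,k}(\check\beta_{n,k}).\tag{1}$$

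Their estimator $\tilde\beta^{\rm CUEE}_K$ solves $\sum_k\{M_{n,k}(\check\beta_{n,k})-\tilde A_{n,k}(\beta-\check\beta_{n,k})\}=0$. With their labels, the conditions we use here are:

- **(C1)** $\psi$ is twice continuously differentiable in $\beta$.
- **(C2)** $-\dot\psi$ is positive semidefinite.
- **(C4′)** Near $\beta_0$, all the matrices $-n^{-1}\dot M_{n,k}(\beta)$ lie between two fixed positive definite matrices.
- **(C5)** Near $\beta_0$, $\ddot\psi$ is uniformly bounded.

Their Theorem 3.2 (arXiv version) also assumes a tail bound (C6) for the block estimators, with an index $\alpha_0\in(1/4,1/2)$. It gives $\sqrt N(\tilde\beta^{\rm CUEE}_K-\hat\beta_N)\to_p0$ for $K=O(n^\gamma)$ and $\gamma<\min(1-2\alpha_0,4\alpha_0-1)\le1/3$.

### 2.2 The Admissible Number of Blocks

**Proposition 2.1.** *Let the $z_i$ be i.i.d. Assume (C1), (C2), (C5), and (C4′) with probability tending to one. At $\beta_0$, suppose that $E\psi=0$, $E\|\psi\|^2<\infty$ and $E\|\dot\psi\|<\infty$, and put $J=-E\dot\psi$, $T=E\ddot\psi$ and $\Sigma=J^{-1}{\rm var}(\psi)(J^{-1})'$. If $n,K\to\infty$ with $K=O(n)$, then*

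$$n(\tilde\beta^{\rm CUEE}_K-\hat\beta_N)\to_d-\tfrac12J^{-1}T[Z,Z],\qquad Z\sim N\{0,(\pi^2/3-3)\Sigma\}.$$

Since $\sqrt N=n\sqrt{K/n}$, the conclusion of Schifano et al. holds throughout $K=o(n)$. It fails when $K/n\to c>0$ unless $T[Z,Z]=0$ almost surely. For example, it fails in Poisson regression with an intercept. The cause is that (1) keeps a weight of about one half on the first block forever.

## 3 Online Updating for General Designs

Let $z_i$ be adapted to a filtration $(\mathcal F_i)$, and write $E_i=E(\cdot\mid\mathcal F_{i-1})$. We consider estimating functions of the form

$$\psi(z_i,\beta)=X_i'\phi_i(X_i\beta),\qquad \phi_i(\cdot)=\phi(z_i,\cdot):\mathbb R^m\to\mathbb R^m,$$

where the observed $m\times p$ matrix $X_i$ is $\mathcal F_{i-1}$-measurable. Taking $X_i=I_p$ gives an arbitrary estimating function. Taking $X_i=x_i'$ and $\phi_i(\eta)=y_i-g(\eta)$ gives the usual quasi-likelihood equation. Let $G_N=\sum_{i\le N}X_i'X_i$, with smallest eigenvalue $\lambda_N$ and largest eigenvalue $\Lambda_N$.

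### 3.1 Online Updating

Observations within a block are processed in order. The estimate at an accumulation point therefore does not depend on how the stream was divided, and we index it by the cumulative sample size $N$.

Fix any $\alpha\in(0,1]$, and start from $\check\beta_0=0$ and $W_0=I_p$. At observation $i$, compute

$$t_i=\|X_iW_{i-1}^{-1/2}\|_F,\qquad w_i=t_i^{\alpha},\qquad v_i=\frac{t_i^{3\alpha/2}}{1+\|X_i\check\beta_{i-1}\|^2},$$

and update the intermediary estimator by

$$W_i=W_{i-1}+v_iX_i'X_i,\qquad \check\beta_i=\check\beta_{i-1}+w_iW_i^{-1}\psi(z_i,\check\beta_i).\tag{2}$$

The second equation is implicit. Under (A2) below it has a unique solution, because $\beta\mapsto W_i(\beta-\check\beta_{i-1})-w_i\psi(z_i,\beta)$ is continuous and strongly monotone. When $m=1$ it reduces to a scalar equation.

For an integer $s\ge1$, accumulate the coefficients of the polynomial

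$$P^{(s)}_N(\beta)=\sum_{i\le N}\sum_{j=0}^s\frac1{j!}\,\psi^{(j)}(z_i,\check\beta_{i-1})[\beta-\check\beta_{i-1}]^j,$$

and those of $P_N^{(1)}$, whose Jacobian we denote by $-\tilde A_N$. Let $\tilde\beta^{(1)}_N$ solve the linear equation $P^{(1)}_N(\beta)=0$. This is the CUEE construction with (2) in place of (1). The *order-$s$ estimator* $\tilde\beta^{(s)}_N$ is the limit of the iteration

$$\beta\leftarrow\beta+\tilde A_N^{-1}P^{(s)}_N(\beta),\tag{3}$$

started at $\tilde\beta_N^{(1)}$. We set it to zero if $\tilde A_N$ is singular or there is no limit. The storage is $O(p^{s+1})$ real numbers, regardless of $N$.

Several ingredients have precedents. Separate preliminary and final recursions appear in Zhang and Guo (2024), and polynomial summaries in Huggins et al. (2017). The stability of implicit steps is studied by Toulis and Airoldi (2017) and Asi and Duchi (2019). Bercu (1995) and Guo (1996) use decreasing weights to keep the Lyapunov function of least squares bounded. He et al. (2021) obtain horizon-free error counts in linear models by sorting observations by leverage into a growing number of levels. In (2), a single recursion uses weights that depend on the direction of $X_i$, so an observation in a poorly explored direction keeps a large weight however late it arrives.

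### 3.2 Online Updating for Wald Tests

Accumulate $\tilde Q_N=\sum_{i\le N}\psi(z_i,\check\beta_{i-1})\psi(z_i,\check\beta_{i-1})'$, and set $\tilde V_N=\tilde A_N^{-1}\tilde Q_N(\tilde A_N^{-1})'$. For a $q\times p$ matrix $R$ of rank $q$, tests and confidence sets for $R\beta_0$ are based on

$$\mathcal W_N=(\tilde\beta_N^{(s)}-\beta_0)'R'(R\tilde V_NR')^{-1}R(\tilde\beta_N^{(s)}-\beta_0).$$

Corollary 3.3 gives its limiting distribution.

### 3.3 Asymptotic Results

Put $\eta_i=X_i\beta_0$ and $\xi_i=\phi_i(\eta_i)$. We assume that the following hold for all $i$, with positive constants $B,a,r,L$. The procedure uses none of these constants.

- **(A1)** $\|X_i\|_F\le B$.
- **(A2)** $\phi_i$ is $s+1$ times continuously differentiable, and $(\eta-\eta^*)'\{\phi_i(\eta)-\phi_i(\eta^*)\}\le0$ for all $\eta,\eta^*$.
- **(A3)** $E_i\xi_i=0$, and $J_i=-E_i\dot\phi_i(\eta_i)$ satisfies $u'J_iu\ge a\|u\|^2$ for all $u\in\mathbb R^m$.
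- **(A4)** $L_i=\max_{0\le j\le s+1}\sup_{\|\eta-\eta_i\|\le r}\|\phi_i^{(j)}(\eta)\|$ satisfies $E_iL_i^2\le L^2$.

For $s=1$, (A2) corresponds to (C1) and (C2), and (A4) asks only for a second moment where (C5) asks for a bound. Conditions (A3) and (A4) take the place of (C4′) and (C6). With bounded covariates and bounded conditional variances, all four conditions hold for the quasi-likelihood equation whenever $g$ is smooth and $\dot g>0$. This includes logistic and Poisson regression.

We measure discrepancies by $\|u\|_{G_N}=\sup_{c\ne0}|c'u|/(c'G_N^{-1}c)^{1/2}$, the largest error over all contrasts on the scale of their standard errors. Define

$$S_N=\|M_N(\beta_0)\|^2_{G_N^{-1}},\qquad \epsilon_{N,s}=\begin{cases}\lambda_N^{-1/2+\alpha/(2+\alpha)},&s=1,\\ \lambda_N^{-1/2},&s\ge2.\end{cases}$$

**Theorem 3.1.** *Assume (A1)–(A4). There are a constant $c_0>0$ and random variables $C_*,N_*$, almost surely finite on $\{\lambda_N\to\infty\}$, with the following property. For every $N\ge N_*$ with $S_N\le c_0\lambda_N$, the equation $M_N(\beta)=0$ has a unique root $\hat\beta_N$, the iteration (3) converges, and*

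$$\|\tilde\beta^{(s)}_N-\hat\beta_N\|_{G_N}\le C_*\Big\{\epsilon_{N,s}+S_N^{1/2}\,(S_N/\lambda_N)^{s/2}\Big\}.\tag{4}$$

The statistic $S_N$ does not involve the online procedure. It controls the full-data estimator itself, through $\|\hat\beta_N-\beta_0\|_{G_N}\le4S_N^{1/2}/a$.

Call the design *stable* if, for some nonrandom positive definite $D_N$, the matrix $D_N^{-1/2}G_ND_N^{-1/2}$ and its inverse are bounded in probability. Every fixed design with $\lambda_N\to\infty$ is stable.

**Corollary 3.2.** *Assume (A1)–(A4), and let $\lambda_N\to\infty$ almost surely.*

*(i) If the design is fixed, or more generally stable, then $\|\tilde\beta^{(s)}_N-\hat\beta_N\|_{G_N}=O_p(\epsilon_{N,s})=o_p(1)$.*

*(ii) For any adaptive design, the following holds almost surely on the event that $\lambda_N\ge(\log\Lambda_N)^b$ for all large $N$:*

$$\|\tilde\beta^{(s)}_N-\hat\beta_N\|_{G_N}=\begin{cases}o(1),&\text{if } b>1+1/s,\\ O(\lambda_N^{-1/2}),&\text{if } s\ge2\text{ and } b>1+2/(s-1).\end{cases}$$

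*(iii) Almost surely on $\{\liminf\lambda_N/N>0\}$, the distance $\|\tilde\beta^{(s)}_N-\hat\beta_N\|$ is $O(N^{-2/(2+\alpha)})$ for $s=1$ and $O(N^{-1})$ for $s\ge2$.*

Part (iii) is the linear-growth setting of Schifano et al. Already for $s=1$ it gives their conclusion almost surely and for every division into blocks. Part (i) removes the requirement $(\log N)^2=o(\lambda_N)$ for stable designs. Part (ii) drops stability and still lowers the exponent $2$ to any number above $1$.

**Corollary 3.3.** *Assume (A1)–(A4) with independent observations, their natural filtration, and a fixed design with $\lambda_N\to\infty$. Suppose also that $\sup_iEL_i^4<\infty$ and ${\rm var}(\xi_i)\succeq aI_m$. Then $\mathcal W_N\to_d\chi^2_q$.*

**Remark 3.4.** The condition $\lambda_N\to\infty$ is already needed for consistency of the full-data estimator. In the normal linear model with fixed design, that estimator has covariance $\sigma^2G_N^{-1}$.

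### 3.4 Rank Deficiencies and Rare Covariates

The procedure never solves a block equation, and $W_i\succeq I_p$ is always invertible. Every block may therefore be rank deficient.

As an example, take logistic regression with $x_i=(1,1\{i\in\mathcal R\})'$, where $\mathcal R$ is any infinite set of density zero. Then $\lambda_N$ is of the order of the number of rare events seen so far. Corollaries 3.2(i) and 3.3 apply even if that number grows like $\log\log N$.

## 4 Lower Bounds for Fixed Storage

Say that a deterministic procedure $(\beta_N^*)$ has *storage $d$* if, for each $j$, the estimates at times $N\ge j$ depend on the first $j$ observations only through an $\mathbb R^d$-valued summary that is continuous in the covariates. Continuity prevents the data from being encoded in the digits of one real number. In the two models below, the estimators of Section 3 have finite storage in this sense.

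**Theorem 4.1.** *Let $d\ge1$.*

*(i) For every procedure with storage $d$ for Poisson regression with $p=1$, there are $\beta_0\in[-1,1]$ and a bounded fixed design with $\lambda_N\sim N$ such that $\|\beta^*_N-\hat\beta_N\|_{G_N}$ is not $o_p(\lambda_N^{-1/2})$.*

*(ii) Let $p=2$ and $m=1$, and let each observation carry a label specifying whether $\phi_i(\eta)=y_i-\eta$ or $\phi_i(\eta)=y_i-e^\eta$. Let $1<b<1+1/(2d+1)$. For every procedure with storage $d$, there is an adaptive stream that satisfies (A1)–(A4) for every $s$, has $\lambda_N\to\infty$ and $\lambda_N\ge(\log\Lambda_N)^b$ for all large $N$, and yet*

$$P\Big(\limsup_N\|\beta^*_N-\hat\beta_N\|_{G_N}=\infty\Big)\ge\tfrac12 .$$

Thus the rate $\lambda_N^{-1/2}$ is optimal, and the critical exponent for adaptive designs is exactly one. Each $b>1$ can be handled with finite storage, but the storage must diverge as $b\downarrow1$. In particular, the Lai–Wei condition $\log\Lambda_N=o(\lambda_N)$ does not guarantee that the full-data estimator can be reproduced with fixed storage.

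## 5 Discussion

The restrictions on the blocks in the CUEE theorem come from the choice of intermediary estimator. With the recursion (2), Taylor summaries reproduce the full-data estimator under nearly the conditions that make that estimator consistent. This gives a partial answer to the question of Schifano et al. about how much must be retained from past data.

Our results are asymptotic with $p$ fixed, and we have not studied finite-sample performance. They require each term of the estimating function to be conditionally unbiased, which (C6) does not formally require, so parameter drift is not covered. For $s=1$ the proved rate misses the optimal one by a power that is small when $\alpha$ is small. Finally, for $p=2$ the storage needed at exponent $b$ lies between the orders $(b-1)^{-1}$ and $(b-1)^{-2}$, and we do not know its exact order.

---

# Supplementary Material

## A: Proof of Proposition 2.1

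Let $\mathcal U$ be a ball about $\beta_0$ on which (C4′) and (C5) hold, and let $a$ be the lower eigenvalue bound in (C4′). Put

$$e_k=\|M_{n,k}(\beta_0)\|/(na),\qquad \bar e=\sum_{k\le K}e_k/k^2 .$$

Both have $L^2$ norm at most $Cn^{-1/2}$. The variables $ne_1^2$ are uniformly integrable, by the central limit theorem and convergence of their means. Since $K=O(n)$, a union bound gives $\max_ke_k\to_p0$. We may therefore work on the event that (C4′) holds and $\max_ke_k$ is below a small constant.

On $\mathcal U$ we have $(\beta-\beta_0)'M_{n,k}(\beta)\le na\|\beta-\beta_0\|(e_k-\|\beta-\beta_0\|)$. Brouwer's theorem gives a root with $\|\hat\beta_{n,k}-\beta_0\|\le e_k$, which is unique by (C2) and (C4′). In the same way, $\hat\beta_N-\beta_0=O_p(N^{-1/2})$.

Let $H_k=\sum_{l\le k}\tilde A_{n,l}$, $\bar\beta_k=H_k^{-1}\sum_{l\le k}\tilde A_{n,l}\check\beta_{n,l}$ and $\bar\beta_0=\beta_0$. With $U_k=(H_{k-1}+A_{n,k})^{-1}A_{n,k}$ and $\tilde U_k=H_k^{-1}\tilde A_{n,k}$, equation (1) gives

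$$\check\beta_{n,k}=\bar\beta_{k-1}+U_k(\hat\beta_{n,k}-\bar\beta_{k-1}),\qquad \bar\beta_k=\bar\beta_{k-1}+\tilde U_kU_k(\hat\beta_{n,k}-\bar\beta_{k-1}).\tag{A.1}$$

If $\check\beta_{n,l}\in\mathcal U$ for all $l<k$, then $\|U_k\|\le C/k$. If also $\check\beta_{n,k}\in\mathcal U$, then $\|\tilde U_k\|\le C/k$ and

$$\|\bar\beta_k-\beta_0\|\le(1+C/k^2)\|\bar\beta_{k-1}-\beta_0\|+Ce_k/k^2 .$$

Because $\prod(1+C/k^2)<\infty$, induction gives $\|\bar\beta_k-\beta_0\|\le C\bar e$ and $\|\check\beta_{n,k}-\beta_0\|\le C\max_le_l$. In particular every $\check\beta_{n,k}$ lies in $\mathcal U$. By (A.1), on our event,

$$\sqrt n\|\bar\beta_k-\bar\beta_K\|\quad\text{and}\quad\sqrt n\|\check\beta_{n,k}-\bar\beta_K\|\quad\text{have $L^2$ norm at most } C/k.\tag{A.2}$$

For fixed $k$, the law of large numbers and (C5) give $U_k,\tilde U_k\to_pI/k$. Solving (A.1) then yields

$$\sqrt n(\bar\beta_k-\beta_0)=\frac{k+1}{k}\sum_{l\le k}\frac{\sqrt n(\hat\beta_{n,l}-\beta_0)}{l(l+1)}+o_p(1).$$

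The vectors $\sqrt n(\hat\beta_{n,l}-\beta_0)$ are independent and asymptotically $N(0,\Sigma)$, and $\sum_{l\ge1}\{l(l+1)\}^{-2}=\pi^2/3-3$. Letting $k\to\infty$ and using (A.2), we obtain $Z_n:=\sqrt n(\bar\beta_K-\beta_0)\to_dZ$.

Put $h_k=\sqrt n(\check\beta_{n,k}-\hat\beta_N)$. By (A.2) and $K\to\infty$, we have $K^{-1}\sum_k\|h_k-Z_n\|^2\to_p0$. Expanding each $M_{n,k}(\hat\beta_N)$ about $\check\beta_{n,k}$ and summing,

$$\frac{H_K}{N}\,n(\tilde\beta^{\rm CUEE}_K-\hat\beta_N)=-\frac1N\sum_k\int_0^1(1-t)\,\ddot M_{n,k}\big(\check\beta_{n,k}-tn^{-1/2}h_k\big)[h_k,h_k]\,dt .$$

By (C5), replacing each $[h_k,h_k]$ by $[Z_n,Z_n]$ changes the right side by $o_p(1)$. All evaluation points tend to $\beta_0$ uniformly in probability. Also, $E\sup_{\|\beta-\beta_0\|\le\tau}\|\ddot\psi(z,\beta)-\ddot\psi(z,\beta_0)\|\to0$ as $\tau\to0$, by dominated convergence. The right side is therefore $-\frac12T[Z_n,Z_n]+o_p(1)$, while $H_K/N\to_pJ$. ∎

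## B: Three Lemmas

Enlarging $B$ and decreasing $r$ preserves (A1)–(A4), so we assume $B\ge1$ and $r\le\min(1,a/L)$. In this section $C$ and $C_1$ are nonrandom constants, which may depend on $p,\alpha,B,a,r,L$ and $\|\beta_0\|$.

We use the following theorem of Robbins and Siegmund (1971). Suppose that $U_i\ge0$ is adapted, that $a_i,b_i,d_i\ge0$ are $\mathcal F_{i-1}$-measurable, and that $E_iU_i\le(1+a_i)U_{i-1}+b_i-d_i$. Then, almost surely on $\{\sum(a_i+b_i)<\infty\}$, $U_i$ has a finite limit and $\sum d_i<\infty$.

**Lemma B.1.** *Let $W_0=I_p$ and $W_i=W_{i-1}+v_iX_i'X_i$, with any $v_i\ge0$. Under (A1), for every $\kappa>0$,*

$$\sum_iv_i\{{\rm tr}(X_iW_i^{-1}X_i')\}^{1+\kappa}\le pB^{2\kappa}/\kappa .$$

**Proof.** Hölder's inequality in an eigenbasis of $W_i$ gives

$$\{{\rm tr}(X_iW_i^{-1}X_i')\}^{1+\kappa}\le B^{2\kappa}\,{\rm tr}(X_iW_i^{-1-\kappa}X_i').$$

The function $W\mapsto{\rm tr}\,W^{-\kappa}$ is convex with gradient $-\kappa W^{-1-\kappa}$, so

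$$\kappa\,{\rm tr}\{W_i^{-1-\kappa}(W_i-W_{i-1})\}\le{\rm tr}\,W_{i-1}^{-\kappa}-{\rm tr}\,W_i^{-\kappa}.$$

Combine these inequalities and sum over $i$. ∎

The next lemma is the key step. It makes no assumption on $\lambda_N$. Write $\check\eta_i=X_i\check\beta_{i-1}$ and $\delta_i=\check\eta_i-\eta_i$.

**Lemma B.2.** *Under (A1)–(A4), the recursion (2) satisfies $\sum_i(1+L_i)\|\delta_i\|^{2+\alpha}<\infty$ almost surely.*

**Proof.** *Step 1: a summable sequence.* Put $c_i=v_it_i^{2+\alpha/2}$. Since $W_{i-1}\succeq I_p$, we have $t_i\le B$ and $W_i\preceq CW_{i-1}$. Hence $t_i^2\le C\,{\rm tr}(X_iW_i^{-1}X_i')$, and Lemma B.1 with $\kappa=\alpha/4$ gives $\sum_ic_i\le C$.

*Step 2: one implicit step.* Define

$$U_i=\|\check\beta_i-\beta_0\|^2_{W_i},\qquad \delta_i^+=X_i(\check\beta_i-\beta_0),\qquad \Gamma_i(u)=u'\{\xi_i-\phi_i(\eta_i+u)\},$$

$$\Delta_i=\xi_i-\phi_i(\eta_i+\delta_i^+),\qquad f_i=\|X_i'\Delta_i\|_{W_i^{-1}} .$$

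Equation (2) can be written as

$$\check\beta_i-\beta_0+w_iW_i^{-1}X_i'\Delta_i=\check\beta_{i-1}-\beta_0+w_iW_i^{-1}X_i'\xi_i .$$

Take squared $W_i$-norms, and use $\|X_iW_i^{-1/2}\|\le t_i$ and $\|\xi_i\|\le L_i$. This gives

$$U_i+2w_i\Gamma_i(\delta_i^+)+w_i^2f_i^2\le U_{i-1}+v_i\|\delta_i\|^2+2w_i\delta_i'\xi_i+w_i^2t_i^2L_i^2.\tag{B.1}$$

Multiplying the same identity by $X_i$ gives $\|\delta_i^+-\delta_i\|\le w_it_i(t_iL_i+f_i)$.

Let $\Pi$ be the Euclidean projection onto $\{\|u\|\le r\}$, and put $\bar\delta_i=\Pi\delta_i$. By (A2), $0\le\Gamma_i(\tau u)\le\Gamma_i(u)$ for $0\le\tau\le1$. On the ball $\{\|u\|\le r\}$, the function $\Gamma_i$ is $2L_i$-Lipschitz. Therefore

$$\Gamma_i(\delta_i^+)\ge\Gamma_i(\Pi\delta_i^+)\ge\Gamma_i(\bar\delta_i)-2L_iw_it_i(t_iL_i+f_i).$$

Insert this in (B.1) and use $4t_iL_if_i\le f_i^2+4t_i^2L_i^2$:

$$U_i\le U_{i-1}+v_i\|\delta_i\|^2+2w_i\delta_i'\xi_i-2w_i\Gamma_i(\bar\delta_i)+9w_i^2t_i^2L_i^2 .$$

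The quantities $\delta_i,t_i,v_i,w_i$ are $\mathcal F_{i-1}$-measurable. By (A3), (A4) and Taylor's formula,

$$E_i\Gamma_i(\bar\delta_i)\ge a\|\bar\delta_i\|^2-\tfrac12L\|\bar\delta_i\|^3\ge\tfrac12a\|\bar\delta_i\|^2 .$$

Thus

$$E_iU_i\le U_{i-1}+v_i\|\delta_i\|^2-aw_i\|\bar\delta_i\|^2+9L^2w_i^2t_i^2.\tag{B.2}$$

*Step 3: the two positive terms.* We have

$$\|\delta_i\|^2\le t_i^2U_{i-1}.\tag{B.3}$$

Hence $w_i^2t_i^2=c_i(1+\|\check\eta_i\|^2)\le Cc_i(1+U_{i-1})$.

Next, $\|\delta_i\|\le\|\check\eta_i\|+B\|\beta_0\|$ implies $\|\delta_i\|^2/(1+\|\check\eta_i\|^2)\le C_1\|\bar\delta_i\|^2$. So

$$v_i\|\delta_i\|^2\le C_1t_i^{\alpha/2}w_i\|\bar\delta_i\|^2 .$$

If $C_1t_i^{\alpha/2}\le a/2$, this is at most $\frac12aw_i\|\bar\delta_i\|^2$. Otherwise (B.3) gives $v_i\|\delta_i\|^2\le v_it_i^2U_{i-1}\le(2C_1/a)c_iU_{i-1}$. In both cases (B.2) yields

$$E_iU_i\le(1+Cc_i)U_{i-1}+Cc_i-\tfrac12aw_i\|\bar\delta_i\|^2 .$$

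*Step 4: conclusion.* By the Robbins–Siegmund theorem, $U^*=\sup_iU_i$ and $\sum_iw_i\|\bar\delta_i\|^2$ are almost surely finite. By (B.3),

$$\|\delta_i\|^\alpha\le w_i(U^*)^{\alpha/2},\qquad \|\delta_i\|\le\max(1,B\sqrt{U^*}/r)\,\|\bar\delta_i\|.$$

Hence $\sum\|\delta_i\|^{2+\alpha}<\infty$. Finally, apply the Robbins–Siegmund theorem to the partial sums of $L_i\|\delta_i\|^{2+\alpha}$, with $b_i=L\|\delta_i\|^{2+\alpha}$. ∎

For a $p\times p$ matrix $H$, write $\|H\|_{(N)}=\|G_N^{-1/2}HG_N^{-1/2}\|$. Put $\bar G_N=I_p+G_N$ and $\ell_i={\rm tr}(X_i\bar G_i^{-1}X_i')$.

**Lemma B.3.** *Assume (A1). Let $Y_i$ be adapted $m\times m$ matrices with $E_iY_i=0$ and $E_i\|Y_i\|^2\le C$. Then $\|\sum_{i\le N}X_i'Y_iX_i\|_{(N)}\to0$ almost surely on $\{\lambda_N\to\infty\}$.*

**Proof.** For $N\ge j$, put

$$R_{j,N}=\Big\|\bar G_N^{-1/2}\sum_{j<i\le N}X_i'Y_iX_i\;\bar G_N^{-1/2}\Big\|_F^2 .$$

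The matrix $\bar G_N$ is $\mathcal F_{N-1}$-measurable and $\|\bar G_N^{-1/2}\bar G_{N-1}^{1/2}\|\le1$. Hence $E_NR_{j,N}\le R_{j,N-1}+C\ell_N^2$. Optional stopping gives, for $\tau>0$,

$$P\Big(\sup_{N\ge j}R_{j,N}>\tau\Big)\le\frac C\tau\,E\sum_{i>j}\ell_i^2 .$$

By Lemma B.1 with $v_i=1$ and $\kappa=1$, the right side tends to zero as $j\to\infty$. On $\{\lambda_N\to\infty\}$ the first $j$ terms are negligible after normalization, so $\limsup_NR_{0,N}\le\sup_NR_{j,N}$ for every $j$. Therefore $R_{0,N}\to0$ almost surely on that event. To finish, note that $\bar G_N\preceq2G_N$ once $\lambda_N\ge1$. ∎

## C: Proof of Theorem 3.1

Let $\bar A_N=\sum_{i\le N}X_i'J_iX_i$, so that $u'\bar A_Nu\ge a\|u\|_{G_N}^2$. Apply Lemma B.3 to $Y_i=\dot\phi_i(\eta_i)+J_i$ and to $Y_i=(L_i-E_iL_i)I_m$. Almost surely on $\{\lambda_N\to\infty\}$,

$$\|\dot M_N(\beta_0)+\bar A_N\|_{(N)}\to0,\qquad \sum_{i\le N}L_iX_i'X_i\preceq2LG_N\ \text{ for all large }N.\tag{C.1}$$

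Fix a sample path on which $\lambda_N\to\infty$, (C.1) holds and the series in Lemma B.2 converges. In the rest of this proof, $C$ and the meaning of "large $N$" may depend on the path.

Put $r_0=\min\{r/2,a/(30L)\}/B$ and $\mathcal B=\{\beta:\|\beta-\beta_0\|\le r_0\}$. Since $\delta_i\to0$, only finitely many indices have $\|\delta_i\|>r/2$. Call them exceptional. Let $T_i$ be the Taylor polynomial of $\phi_i$ of degree $s$ at $\check\eta_i$, so that $P_N^{(s)}(\beta)=\sum_{i\le N}X_i'T_i(X_i\beta)$.

*Step 1: Jacobians.* Suppose that matrices $Y_i(\beta)$ are continuous on $\mathcal B$ and satisfy $\sup_{\mathcal B}\|Y_i\|\le\tau L_i$ for all but finitely many $i$. Then (C.1) and the Cauchy–Schwarz inequality give

$$\limsup_N\ \sup_{\beta\in\mathcal B}\Big\|\sum_{i\le N}X_i'Y_i(\beta)X_i\Big\|_{(N)}\le2L\tau,\tag{C.2}$$

because any fixed number of terms contributes $O(1/\lambda_N)$.

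For nonexceptional $i$ we have $\|\dot\phi_i(\check\eta_i)-\dot\phi_i(\eta_i)\|\le L_i\|\delta_i\|$. So (C.1) and (C.2) imply

$$\|\tilde A_N+\dot M_N(\beta_0)\|_{(N)}\to0,\qquad\|\tilde A_N-\bar A_N\|_{(N)}\to0.\tag{C.3}$$

For such $i$ and $\beta\in\mathcal B$, the vector $h=X_i\beta-\check\eta_i$ satisfies $\|h\|\le Br_0+\|\delta_i\|\le1$, and

$$\|\dot T_i(X_i\beta)-\dot\phi_i(\check\eta_i)\|\le L_i(e^{\|h\|}-1)\le2L_i\|h\| .$$

Thus both $\dot T_i(X_i\beta)$ and $\dot\phi_i(X_i\beta)$ are within $3L_i(Br_0+\|\delta_i\|)$ of $\dot\phi_i(\eta_i)$. Now use (C.2), (C.3) and $6LBr_0\le a/5$. For large $N$, and for $F=M_N$ or $F=P_N^{(s)}$,

$$u'\tilde A_Nu\ge\tfrac12a\|u\|^2_{G_N}\ \text{ for all }u,\qquad\sup_{\beta\in\mathcal B}\|\dot F(\beta)+\tilde A_N\|_{(N)}\le\tfrac14a.\tag{C.4}$$

The first inequality gives $\|\tilde A_N^{-1}y\|_{G_N}\le(2/a)\|y\|_{G_N^{-1}}$. Consequently the map $\Phi_F(\beta)=\beta+\tilde A_N^{-1}F(\beta)$ is $\frac12$-Lipschitz on $\mathcal B$ in the norm $\|\cdot\|_{G_N}$.

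*Step 2: the Taylor remainder.* We claim that for large $N$ and all $\beta\in\mathcal B$,

$$\|P^{(s)}_N(\beta)-M_N(\beta)\|_{G_N^{-1}}\le C\big\{\epsilon_{N,s}+\lambda_N^{-s/2}\|\beta-\beta_0\|_{G_N}^{s+1}\big\}.\tag{C.5}$$

Let $u=\beta-\beta_0$, and take any $e$ with $\|e\|_{G_N}=1$. Then $\|X_ie\|\le B\lambda_N^{-1/2}$. For each exceptional index, $(T_i-\phi_i)(X_i\beta)$ is bounded on $\mathcal B$. For the other indices we use Taylor's formula. Together these give

$$|e'\{P_N^{(s)}(\beta)-M_N(\beta)\}|\le C\lambda_N^{-1/2}+C\sum_{i\le N}L_i\|X_ie\|\big(\|\delta_i\|^{s+1}+\|X_iu\|^{s+1}\big).$$

By (C.1) and the Cauchy–Schwarz inequality,

$$\sum_{i\le N}L_i\|X_ie\|\|X_iu\|^{s+1}\le(B\|u\|)^s\,2L\|u\|_{G_N}\le C\lambda_N^{-s/2}\|u\|^{s+1}_{G_N}.$$

If $s\ge2$, then $s+1\ge2+\alpha$, and Lemma B.2 gives $\sum_{i\le N}L_i\|X_ie\|\|\delta_i\|^{s+1}\le C\lambda_N^{-1/2}$.

If $s=1$, apply Hölder's inequality with $k=(2+\alpha)/\alpha\ge3$:

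$$\sum_{i\le N}L_i\|X_ie\|\|\delta_i\|^2\le\Big(\sum_{i\le N}L_i\|X_ie\|^k\Big)^{1/k}\Big(\sum_iL_i\|\delta_i\|^{2+\alpha}\Big)^{2/(2+\alpha)} .$$

The first sum on the right is at most $2L(B\lambda_N^{-1/2})^{k-2}$, so the product is at most $C\lambda_N^{-1/2+1/k}=C\epsilon_{N,1}$. This proves (C.5). Conditions (A1)–(A4) for any $s$ imply those for $s=1$, so the order-one version of (C.5) is also available.

*Step 3: roots.* Set $c_0=(ar_0/8)^2$ and suppose $S_N\le c_0\lambda_N$. The ellipsoid

$$\mathcal E_N=\{\beta:\|\beta-\beta_0\|_{G_N}\le r_0\lambda_N^{1/2}\}$$

is contained in $\mathcal B$. By (C.5) at $\beta_0$, for large $N$ and each $F\in\{M_N,P_N^{(1)},P_N^{(s)}\}$,

$$\|\Phi_F(\beta_0)-\beta_0\|_{G_N}\le(2/a)\{S_N^{1/2}+o(1)\}\le\tfrac12r_0\lambda_N^{1/2}.$$

Taking $F=P_N^{(1)}$ shows that $\tilde\beta_N^{(1)}\in\mathcal E_N$. For $F=M_N$ and $F=P_N^{(s)}$, Step 1 now shows that $\Phi_F$ is a contraction of $\mathcal E_N$ into itself. Hence (3) converges to a root $\tilde\beta_N^{(s)}\in\mathcal E_N$ of $P_N^{(s)}$, and $M_N$ has a root $\hat\beta_N\in\mathcal E_N$ with

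$$\|\hat\beta_N-\beta_0\|_{G_N}\le2\|\Phi_{M_N}(\beta_0)-\beta_0\|_{G_N}\le4S_N^{1/2}/a.\tag{C.6}$$

If $\hat\beta_N+u$ were another root in $\mathbb R^p$, then (A2) would force $u'M_N(\hat\beta_N+\tau u)=0$ for $0\le\tau\le1$. This contradicts $u'\dot M_N(\hat\beta_N)u<0$, which follows from (C.4).

*Step 4: comparison.* By the contraction property and $M_N(\hat\beta_N)=0$,

$$\|\tilde\beta_N^{(s)}-\hat\beta_N\|_{G_N}\le2\|\Phi_{P_N^{(s)}}(\hat\beta_N)-\hat\beta_N\|_{G_N}\le\frac4a\|P_N^{(s)}(\hat\beta_N)-M_N(\hat\beta_N)\|_{G_N^{-1}} .$$

Now (C.5) and (C.6) give (4). ∎

## D: Proofs of Corollaries 3.2 and 3.3

**Proof of Corollary 3.2.** (i) Fix $x>0$. In the sum $D_N^{-1/2}\sum_{i\le N}X_i'\xi_i$, keep only the terms with ${\rm tr}(D_N^{-1}G_i)\le x$. This selection is predictable, so the truncated sum has second moment at most $L^2x$. It equals the full sum unless ${\rm tr}(D_N^{-1}G_N)>x$. Stability therefore gives $D_N^{-1/2}M_N(\beta_0)=O_p(1)$, and then $S_N=O_p(1)$. Thus $P(S_N\le c_0\lambda_N)\to1$. The claim follows from (4), since $\lambda_N^{-s/2}\le\epsilon_{N,s}$ when $\lambda_N\ge1$.

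(ii) The argument for bounding $S_N$ goes back to Lai and Wei (1982). Let $\bar S_N=\|M_N(\beta_0)\|^2_{\bar G_N^{-1}}$ and $g_N=1+\log\det\bar G_N$. Then $E_N\bar S_N\le\bar S_{N-1}+L^2\ell_N$, and $\ell_N\le g_N-g_{N-1}$ by concavity of $\log\det$. For $\tau>0$ it follows that

$$E_N\frac{\bar S_N}{g_N^{1+\tau}}\le\frac{\bar S_{N-1}}{g_{N-1}^{1+\tau}}+L^2\,\frac{g_N-g_{N-1}}{g_N^{1+\tau}} .$$

The last terms sum to at most $L^2/\tau$. By the Robbins–Siegmund theorem, $S_N=O\{(\log\Lambda_N)^{1+\tau}\}$ almost surely.

On the stated event, $S_N=O(\lambda_N^{(1+\tau)/b})$, which is $o(\lambda_N)$ for small $\tau$. The second term of (4) is then of order at most $\lambda_N^{\{(s+1)(1+\tau)/b-s\}/2}$. For small $\tau$ this exponent is negative if $b>(s+1)/s$, and below $-1/2$ if $b>(s+1)/(s-1)$.

(iii) Here $\Lambda_N\le B^2N$, so $S_N=O(\log^2N)$ and the second term of (4) is $O(\epsilon_{N,s})$. Divide (4) by $\lambda_N^{1/2}$. ∎

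**Proof of Corollary 3.3.** The matrices $\bar A_N$ and $Q_N=\sum_{i\le N}X_i'{\rm var}(\xi_i)X_i$ are nonrandom. For all large $i$,

$$\|\phi_i(\check\eta_i)\phi_i(\check\eta_i)'-\xi_i\xi_i'\|\le2L_i^2\|\delta_i\| .$$

Apply Lemma B.3 to $\xi_i\xi_i'-{\rm var}(\xi_i)$ and to $(L_i^2-EL_i^2)I_m$, and argue as for (C.2). This gives $\|\tilde Q_N-Q_N\|_{(N)}\to0$.

Let $V_N=\bar A_N^{-1}Q_N(\bar A_N^{-1})'$. The eigenvalues of $G_N^{1/2}V_NG_N^{1/2}$ are bounded away from zero and infinity. By (C.3), $G_N^{1/2}(\tilde V_N-V_N)G_N^{1/2}\to0$.

Since $\tilde\beta_N^{(1)}-\beta_0=\tilde A_N^{-1}P_N^{(1)}(\beta_0)$, relations (C.3), (C.5) and $S_N=O_p(1)$ give

$$\|\tilde\beta_N^{(s)}-\beta_0-\bar A_N^{-1}M_N(\beta_0)\|_{G_N}=o_p(1)$$

for $s=1$. By Corollary 3.2(i), the same holds for the given $s$.

The statistic $\mathcal W_N$ is unchanged if $R$ is replaced by $R_N=(RV_NR')^{-1/2}R$. The matrix $R_NG_N^{-1/2}$ is bounded, so $R_N\tilde V_NR_N'\to_pI_q$. The vector $R_N\bar A_N^{-1}M_N(\beta_0)$ is a sum of independent centered terms and has covariance $I_q$. The fourth moments of these terms sum to at most $C\sum_{i\le N}\|X_iG_N^{-1/2}\|_F^4\le CpB^2/\lambda_N\to0$. Lyapunov's central limit theorem completes the proof. ∎

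## E: Proof of Theorem 4.1

For $x\in\mathbb R^{d+1}$, put

$$F_x(\beta)=\sum_jx_j(e^{x_j\beta}-1)=\sum_{k\ge1}\frac{\beta^k}{k!}\,\pi_k(x),\qquad \pi_k(x)=\sum_jx_j^{k+1}.$$

Choose a point of $(1/2,1)^{d+1}$ with distinct coordinates. The Jacobian of $(\pi_1,\dots,\pi_{d+1})$ there is a rescaled Vandermonde matrix, so this map is injective near the point. Fix a small sphere $\mathbb S\subset(1/2,1)^{d+1}$ centered at it. By compactness, there is $c>0$ such that all antipodal pairs $x^+,x^-\in\mathbb S$ satisfy

$$\max_{1\le k\le d+1}|\pi_k(x^+)-\pi_k(x^-)|\ge c.\tag{E.1}$$

By the Borsuk–Ulam theorem, every continuous map $\mathbb S\to\mathbb R^d$ takes the same value at some antipodal pair. For such a pair we write $D=F_{x^+}-F_{x^-}$.

**Part (i).** Consider $d+1$ initial observations with covariates $x\in\mathbb S$ and all responses equal to one. Choose an antipodal pair $x^\pm$ that gives the same stored summary. By (E.1), the analytic function $D$ is not identically zero, so we can pick $\beta_0\in[-1,1]$ with $D(\beta_0)\ne0$. Continue both designs with covariate $1$.

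Under either design, the event $y_1=\dots=y_{d+1}=1$ has positive probability. Condition on it, and use the same later responses for both designs. The online estimates then coincide. The full-data estimates $\hat\beta_N^\pm$ solve $\sum_{d+1<i\le N}(y_i-e^\beta)=F_{x^\pm}(\beta)$ and converge to $\beta_0$ almost surely. Subtracting the two equations,

$$(N-d-1)\big(e^{\hat\beta_N^-}-e^{\hat\beta_N^+}\big)\to D(\beta_0).$$

So $N|\hat\beta_N^+-\hat\beta_N^-|$ has a positive limit. For at least one of the two designs, $N|\beta_N^*-\hat\beta_N|$ therefore does not tend to zero in probability. Since $G_N=\lambda_N\sim N$, this proves (i).

**Part (ii).** Take $\beta_0=0$. We interleave linear observations, which displace the full-data estimate, with exponential observations, whose contribution at the displaced point cannot be recovered from the summary.

*The linear observations.* These follow Example 1 of Lai and Wei (1982). Let $\varepsilon_j$ be independent uniform signs, and let $u_j=-\sum_{l<j}\varepsilon_l/l$. With bars denoting running means, $u_{j+1}=\bar u_j-\bar\varepsilon_j$. The $j$th linear observation has response $\varepsilon_j$ and covariate $(1,u_j)$, with $u_j$ truncated to $[-2,2]$. By Kolmogorov's inequality, no truncation ever occurs with probability at least $1-\pi^2/24>1/2$.

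For the first $\nu$ untruncated observations, let $Q_\nu=\sum_{j\le\nu}(u_j-\bar u_\nu)^2$, and let $\gamma_\nu$ be the least squares slope. Put $\mu_\nu=\sum_{j=2}^\nu(1-1/j)\bar\varepsilon_{j-1}\varepsilon_j$. The usual updating formulas for centered sums give

$$Q_\nu=\sum_{j=2}^\nu(1-1/j)\bar\varepsilon_{j-1}^2=\sum_{j\le\nu}\frac1j-\nu\bar\varepsilon_\nu^2+2\mu_\nu,\qquad Q_\nu\gamma_\nu=Q_\nu-\mu_\nu .$$

The martingale strong law gives $\mu_\nu=o(Q_\nu)+O(1)$, and the law of the iterated logarithm gives $\nu\bar\varepsilon_\nu^2=O(\log\log\nu)$. Hence, almost surely,

$$Q_\nu\sim\log\nu,\qquad\gamma_\nu\to1.\tag{E.2}$$

*The stream.* Choose $\theta$ with $1-1/b<\theta<1/(2d+2)$, which is possible by the bound on $b$. Let $m_k=k!$ and $\tau_k=m_k^{-\theta}$. Stage $k$ has two parts.

1. For each $j\le d+1$, present $m_k$ exponential observations with covariate $(0,x_j)$ and the noise-free response $1$. The vector $x$ is chosen by an independent fair coin from an antipodal pair $x^\pm\in\mathbb S$ that leads to the same stored summary, given the past. There are finitely many possible pasts, so the choice of pair is measurable.
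2. Present further linear observations until their total number is $\lceil\exp\{(d+1)m_k\tau_k\}\rceil$.

Conditions (A1)–(A4) hold for every $s$, with $J_i=1$. For large $k$, the observations before stage $k$ include at least $m_{k-1}$ of each type. So throughout stage $k$,

$$e'G_Ne\ge m_{k-1}\Big\{\min_{|u|\le2}(e_1+ue_2)^2+e_2^2/4\Big\}\ge c\,m_{k-1}\|e\|^2,\qquad \log\Lambda_N\le Cm_k^{1-\theta}.$$

Since $m_k=m_{k-1}^{1+o(1)}$ and $b(1-\theta)<1$, we have $\lambda_N\to\infty$ and $\lambda_N\ge(\log\Lambda_N)^b$ for all large $N$.

*The two full-data estimates.* Fix a sign sequence for which no truncation occurs and (E.2) holds. For $j=1,\dots,d+1$, consider the time at which the number of linear observations reaches $\nu=\lceil\exp(jm_k\tau_k)\rceil$. For large $k$, these times fall in the second part of stage $k$.

After the first coordinate is eliminated, the second coordinate $\beta_j^\pm$ of the full-data estimate solves

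$$m_kF_{x^\pm}(\beta)+R_k(\beta)+Q_\nu\beta=Q_\nu\gamma_\nu.\tag{E.3}$$

Here $R_k$ collects the exponential observations of earlier stages. It is increasing, vanishes at zero, and has derivative $o(m_k)$ on $[0,1]$. By (E.2), $\beta_j^\pm\sim j\tau_k/\|x^\pm\|^2$, uniformly over the earlier coins. The left side of (E.3) has derivative at most $Cm_k$ on $[0,1]$. Subtracting the two versions of (E.3) therefore gives

$$|\beta_j^+-\beta_j^-|\ge c\,|D(\beta_j^+)|.$$

The $d+1$ points $\omega_j=\beta_j^+/\tau_k$ are bounded, and are separated from one another and from zero. Moreover,

$$D(\beta_j^+)=\sum_{l=1}^{d+1}\frac{\tau_k^l\{\pi_l(x^+)-\pi_l(x^-)\}}{l!}\,\omega_j^l+O(\tau_k^{d+2}).$$

The matrix $(\omega_j^l)_{1\le j,l\le d+1}$ has a bounded inverse. So (E.1) implies $\max_j|D(\beta_j^+)|\ge c\,\tau_k^{d+1}$ for large $k$.

*Conclusion.* In the second part of stage $k$, the online estimates are the same for both outcomes of the coin, and $\|e\|_{G_N}\ge\frac12m_k^{1/2}|e_2|$. Hence, for at least one outcome, there is a time in stage $k$ at which

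$$\|\beta_N^*-\hat\beta_N\|_{G_N}\ge c\,m_k^{1/2-(d+1)\theta}.$$

The right side tends to infinity. Given the signs and the earlier coins, this event has probability at least $1/2$ at every large stage. By the conditional Borel–Cantelli lemma it occurs infinitely often, almost surely. The sign sequences we fixed have probability greater than $1/2$, which proves (ii). ∎
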